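# Approximation of Multiple Nonlinear Operators, with Latency, by an Order-Optimal Number of Nonlinear Units

Claude

*Autonomous unpublished manuscript*

A fixed-weight network can model many dynamical systems at once. We determine, up to a constant factor, how many nonlinear units this takes when linear filter taps are not counted, arithmetic is exact, and the output may lag by an unrestricted fixed latency. Consider $K$ discrete-time 1-Lipschitz operators with fading memory and $d$ inputs in $[0,1]$, selected by a real signal with dwell time $\tau$. Then $O(d\log(1/\epsilon)+\tau^{-1}\log K)$ threshold neurons and multipliers give uniform error $\epsilon$ at the full sample rate, however long the memory is. For small $\epsilon$, this order is necessary in the worst case for every piecewise polynomial activation. We also give a weaker uniform bound for continuous sigmoids, and show that short latency or the absence of feedback forces a size exponential in the memory length.

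## 1 Introduction

Dynamic networks are universal approximators of nonlinear operators (Boyd & Chua 1985, Chen & Chen 1995). Back & Chen (2002) extended this property to *multiple nonlinear operators* (MNOs), in which an ancillary input selects one of many systems. Their network multiplies the outputs of neurons, and their example multiplies delayed outputs by linearly filtered coefficient signals. Both are thus made of linear filters and *nonlinear units*.[1] Their theorem gives no bound on the number of units.

Later quantitative bounds are exponential. For Lipschitz MNOs, Weihs, Sun, Zhang & Schaeffer (2025) gave upper bounds on the number of parameters. Weihs & Schaeffer (2026) improved them and, following Lanthaler & Stuart (2023), proved exponential lower bounds. For general Lipschitz operators in discrete time, the networks of Hanson & Raginsky (2019) and Pan, Hutter & Bölcskei (2024) have a number of neurons at least exponential in the memory length.

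Much smaller networks are known in two situations. One may use special activation functions (Maiorov & Pinkus 1999, Yarotsky 2021). Alternatively, one may spend many time steps on each input (Stelzer, Röhm, Vicente, Fischer & Yanchuk 2021, Abadie, Hutter & Bölcskei 2026). In the second case the network cannot keep up with a signal that supplies a new sample at every step.

Here the network must accept one sample and emit one output at every step, but it may answer late. We show that the number of nonlinear units needed is then proportional to the number of relevant input bits arriving per step. It does not depend on the memory length. The number of weights remains very large, so the lower bounds on parameters are not contradicted.

The underlying idea is that many evaluations of one function can share their work. This is known for Boolean circuits (Uhlig 1974, Holmgren & Rothblum 2024) and for polynomials (Strassen 1973, Borodin & Moenck 1974). Those circuits have arbitrary wiring and grow with the size of the problem. Our main step is to carry out such a computation with a bounded number of multipliers joined by time-invariant filters. Section 2 gives this construction, the approximation theorems, the lower bounds and an example.

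[1] A nonlinear unit is either a neuron or a multiplier of two signals. Multiplication by a time-varying coefficient always counts as a unit.

## 2 The Number of Nonlinear Units in Multiple Operator Models

### 2.1 Networks and Operators

Time is discrete, and all inputs and unit outputs vanish for $t<0$. Logarithms are to base 2. The constant $C$ and those implied by $O(\cdot)$ are absolute unless stated otherwise.

A *network* has inputs $u_1,\dots,u_d,z$ and units $v_1,\dots,v_k$. A *filtered signal* is a constant plus a finite linear combination, with fixed real weights, of terms $u_i(t-s)$, $z(t-s)$ and $v_j(t-s)$ with $s\ge0$. For $t\ge 0$, each unit is a neuron or a multiplier:

$$v_j(t)=g(a_j(t))\qquad\text{or}\qquad v_j(t)=a_j(t)\,b_j(t). \tag{1}$$

Here $a_j,b_j$ are filtered signals in which an undelayed $v_i(t)$ occurs only if $i<j$. The output $y$ is a filtered signal. The network is *feedforward* if $a_j,b_j$ contain no $v_i$ with $i\ge j$ at any delay. The network of Back & Chen's theorem, applied to a sliding window with a fixed output position, is feedforward.

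The input takes values $u(t)\in[0,1]^d$. The selector $z(t)\in[0,K)$ is real, and the active mode is $\sigma(t)=\lfloor z(t)\rfloor$. The selector has *dwell time* $\tau$: every maximal interval of times $t\geq 0$ on which it is constant contains at least $\tau$ points. Taking $\tau=1$ allows arbitrary switching.

The class $\mathcal G(d,K)$ consists of the operators

$$G(u,z)(t)=F\big(u(t),u(t-1),\dots;\ \sigma(t),\sigma(t-1),\dots\big)\in[0,1]$$

for which there is a sequence $\eta_m\to0$ such that, for every $m\geq 1$,

$$|F(\mathbf u;\boldsymbol\sigma)-F(\mathbf u';\boldsymbol\sigma')|\le\max_{0\le j<m}\|\mathbf u_j-\mathbf u'_j\|_\infty+\eta_m \tag{2}$$

whenever $\boldsymbol\sigma_j=\boldsymbol\sigma'_j$ for $0\le j<m$. If $\eta_m=0$, we say that $G$ has *memory* $m$. A selector that varies the operator in a Lipschitz manner, rather than switching it, is treated as a coordinate of $u$.

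A network *$\epsilon$-approximates $G$ with latency $D$* if

$$|y(t+D)-G(u,z)(t)|\le\epsilon \tag{3}$$

for all $t\ge0$ and all inputs as above.

### 2.2 Polynomial Evaluation with Few Multipliers

A *schedule* is a sequence, fixed in advance, that is periodic for $t\geq 0$. Finitely many schedules have a common period $P_0$. The two multipliers

$$\mathbf 1(t)=1\cdot1,\qquad c(t)=1\cdot\big(\mathbf 1(t)-\mathbf 1(t-1)+c(t-P_0)\big) \tag{4}$$

produce a step and an impulse train, and each schedule is a finite combination of delays of $c$. We therefore treat schedules as available signals and add (4) once at the end. Complex signals are pairs of real ones, which changes unit counts by a constant factor.

Cut time into consecutive blocks of length $n$. A network *streams* a map $\Phi$ on $\mathbb C^n$ with latency $\Delta$ if, whenever a block carries $x$, the output $\Delta$ steps later carries $\Phi(x)$, whatever the other blocks contain. The definition extends to tuples of vectors. Block boundaries can be moved by shifting the schedules.

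Call a family of maps *cheap* if it can be streamed with $O(1)$ multipliers and no neurons. Sums, componentwise products $\odot$ and multiplication by schedules are cheap with latency zero. Since delays are free, a bounded composition of cheap maps is cheap.

Let $\omega_n=e^{2\pi\mathrm i/n}$ and $\mathcal F_n=(\omega_n^{jk})_{0\le j,k<n}$. The first lemma rests on the chirp identity of Bluestein (1970).

**Lemma 1** *The following maps are cheap, without feedback and using only strictly past inputs:*

*(a) $\mathcal F_n$ and $\mathcal F_n^{-1}$, with latency $n$;*

*(b) any $n\times n$ circulant matrix, which may vary periodically from block to block, with latency $2n$;*

*(c) reversal of a block of length $n$, with latency $2n$;*

*(d) for $N$ dividing $P$, the map $E$ on $\mathbb C^P$ given by $(Ex)(p)=x\big((P/N)(p\bmod N)\big)$, and its transpose, with latency $P+N$.*

**Proof.** Put $\chi(j)=e^{\pi\mathrm ij^2/n}$, so that $\omega_n^{jk}=\chi(j)\chi(k)/\chi(k-j)$. Multiply position $j$ of every even block by $\chi(j)$, and multiply the odd blocks by zero. Apply the filter with taps $h(s)=1/\chi(s-n)$ for $1\le s\le2n-1$.

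At position $k$ of the block after an even block, this filter gives weight $1/\chi(k-j)$ to position $j$ of that even block. Its other taps read only the two adjacent blocks, which are zero. Multiply the result by $\chi(k)$ there, and by zero on the remaining blocks. A second copy treats the odd blocks, and the sum streams $\mathcal F_n$. The inverse is obtained by conjugating the coefficients and scaling. This proves (a).

A circulant has the form $\mathcal F_n\,\mathrm{diag}(\cdot)\,\mathcal F_n^{-1}$, and its diagonal can be supplied by a schedule. This proves (b). Reversal equals $n^{-1}\mathcal F_n\,\mathrm{diag}(\omega_n^k)\,\mathcal F_n$, which proves (c).

For (d), let $\Pi$ set to zero all positions except the multiples of $P/N$. Then $(\mathcal F_P\Pi x)(k)=\sum_{j<N}x(jP/N)\,\omega_N^{jk}$, so

$$E=(\mathcal F_N^{-1}\oplus\dots\oplus\mathcal F_N^{-1})\,\mathcal F_P\,\Pi .$$

The first factor is streamed by a single network for $\mathcal F_N^{-1}$. All three factors are symmetric, so reversing their order gives $E^{\mathsf T}$. □

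The next lemma is the main tool. Its algebra is a version of transposed multipoint evaluation (Bostan, Lecerf & Schost 2003), arranged so that the levels of the product tree differ only in a circulant. One piece of hardware can then serve every level.

**Lemma 2** *Let $B,w\ge1$ be integers, and let $f$ be a real polynomial of degree less than $2^{Bw}$. There is a network with $O(w)$ multipliers, no neurons and latency $D=O(B2^{Bw})$ such that, for every real input signal $a$,*

$$y(t+D)=f(a(t))\qquad\text{for }t=0,B,2B,\dots$$

**Proof.** Put $L=Bw$, $N=2^L$, $n=4N$ and $\omega=\omega_n$. Write $f(X)=\sum_{r<N}f_rX^r$.

*Step 1: three recursions.* We evaluate $f$ at given points $a_0,\dots,a_{N-1}$. Vectors are indexed by $p\in\mathbb Z/n\mathbb Z$. For $0\le s\le L$, put $M_s=N/2^s$ and

$$Q_{s,p}(X)=\prod_{j\equiv p\ (\mathrm{mod}\ M_s)}(1-a_jX),\qquad U_s(p)=Q_{s,p}(\omega^p).$$

Say that a vector $V$ has *level* $s$ if $V(p)=V_p(\omega^p)$ for polynomials $V_p$ of degree at most $2^s$ that depend only on $p\bmod M_s$.

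Let $s<L$. The $4\cdot2^s$ points $\omega^{M_s/2+jM_s}$ are distinct. Lagrange interpolation therefore gives numbers $\kappa_j$ such that $A(1)=\sum_j\kappa_jA(\omega^{M_s/2+jM_s})$ for every polynomial $A$ of degree at most $2^s$. Define a circulant, independent of the points $a_j$, by

$$(C_sV)(p)=\sum_j\kappa_jV(p+M_s/2+jM_s).$$

Taking $A(X)=V_{p+M_s/2}(\omega^pX)$ shows that, for $V$ of level $s$,

$$(C_sV)(p)=V_{p+M_s/2}(\omega^p). \tag{5}$$

Since $Q_{s+1,p}=Q_{s,p}\,Q_{s,p+M_s/2}$, we obtain the first recursion:

$$U_0(p)=1-a_{p\bmod N}\,\omega^p,\qquad U_{s+1}=U_s\odot C_sU_s. \tag{6}$$

Identify a polynomial of degree less than $n$ with its vector of values at the points $\omega^p$. Then $U_L$ is the polynomial $Q=\prod_j(1-a_jX)$. Deleting all terms of degree at least $N$ is a circulant $\Theta$. The second recursion is Newton's iteration:

$$R_0=1,\qquad R_{s+1}=\Theta\big(R_s\odot(2-U_L\odot R_s)\big). \tag{7}$$

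The argument of $\Theta$ has degree at most $3N-2<n$. Hence $1-QR_{s+1}\equiv(1-QR_s)^2\pmod{X^N}$. As $Q(0)=1$, it follows that $QR_L\equiv1\pmod{X^N}$.

Put $\gamma(p)=n^{-1}\sum_{r<N}f_r\omega^{-pr}$. The third recursion runs backwards:

$$\Lambda_L=\gamma\odot R_L,\qquad \Lambda_s=\Lambda_{s+1}\odot C_sU_s+C_s^{\mathsf T}(\Lambda_{s+1}\odot U_s). \tag{8}$$

We claim that

$$\sum_{p\equiv j\ (\mathrm{mod}\ N)}\Lambda_0(p)=f(a_j). \tag{9}$$

Fix $j$. Let $V_s$ be the vector of level $s$ whose polynomial is $Q_{s,p}/(1-a_jX)$ when $p\equiv j\pmod{M_s}$, and zero otherwise. By (5),

$$V_{s+1}=V_s\odot C_sU_s+U_s\odot C_sV_s .$$

With the bilinear pairing $\langle x,x'\rangle=\sum_px(p)x'(p)$, equation (8) now gives $\langle\Lambda_s,V_s\rangle=\langle\Lambda_{s+1},V_{s+1}\rangle$.

At $s=0$ this pairing is the left side of (9). At $s=L$ it is $\langle\gamma,A\rangle$, where $A=R_LQ/(1-a_jX)$. This polynomial has degree less than $n$, so $\langle\gamma,A\rangle=\sum_{r<N}f_rA_r$, where the $A_r$ are its coefficients. Since $A\equiv(1-a_jX)^{-1}\pmod{X^N}$, we have $A_r=a_j^r$ for $r<N$. This proves (9).

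*Step 2: one evaluation every $8L$ steps with $O(1)$ multipliers.* Call $2n$ consecutive steps a *frame*, and $L$ frames a *round*. A round has length $P=8LN$ and contains $N$ arguments $a_j$, at positions $8Lj$. A vector of $\mathbb C^n$ is carried by a frame as two identical copies. Applying $E$ fills a round with the sequence $a_{p\bmod N}$, and one multiplication by a schedule then gives $U_0$.

By Lemma 1(b), one step of each of (6), (7) and (8) is cheap, has a latency of exactly one frame, and uses only strictly past inputs. The level $s$ enters only through schedules. In (7) we carry $U_L$ along unchanged as part of the state. Feed the network for one step with the signal

$$r=\mu\cdot(\text{initial state})+(1-\mu)\cdot(\text{output of that network}), \tag{10}$$

where the schedule $\mu$ is 1 in the first frame of each round and 0 elsewhere. This creates no cycle without delay. Frame $s$ of a round carries the state after $s$ steps, for $0\le s<L$. The state after $L$ steps appears at the output while the next initial state is being loaded.

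We cascade three such loops. The first produces $U_0,\dots,U_{L-1}$ during one round, followed by $U_L$. The second produces $R_L$. The third also needs $U_{L-1},\dots,U_0$ in successive frames. These are obtained from the first loop by reversing the whole round and then reversing each frame, using Lemma 1(c). Fixed delays align the signals.

Finally, keep one copy of $\Lambda_0$ at the start of a round, set the rest of that round to zero, and apply $E^{\mathsf T}$. By (9), position $8Lj$ now carries $f(a_j)$. Every part of the network accepts a new round every $P$ steps. The total cost is $O(1)$ multipliers, and the latency is $O(P)$.

*Step 3: change of rate.* Let $\rho=8w$, so that $8L=\rho B$. Imagine the network of Step 2 running $\rho$ steps per input sample, with the input held constant during those steps. Replace each of its units $v$ by the $\rho$ units

$$v^{(r)}(t)=v(\rho t+r),\qquad 0\le r<\rho,$$

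ordered first by $r$ and then as before. For each $r$, a connection with a fixed delay becomes another connection with a fixed delay, and a schedule becomes a schedule. After padding the latency to a multiple of $\rho$, we have a network of the form (1) at the original rate. It has $O(\rho)$ multipliers and latency $O(P/\rho)=O(B2^{Bw})$. □

### 2.3 Multiple Nonlinear Operator Approximation

Let $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. A *piecewise polynomial* function has finitely many pieces and need not be continuous. Examples are $H$, the rectifier and the saturating linear function.

**Theorem 1** *Let $d,K,\tau\ge1$ be integers, and put*

$$I=d\log\frac1\epsilon+\frac{\log K}{\tau}.$$

*(a) Let $g=H$ and $0<\epsilon\le1/2$. Every $G\in\mathcal G(d,K)$ is $\epsilon$-approximated, with some finite latency, by a network with at most $CI$ units.*

*(b) Let $g$ be piecewise polynomial. There are $c,\epsilon_0>0$, depending only on $g$, with the following property. For every $0<\epsilon\le\epsilon_0$, some $G\in\mathcal G(d,K)$ of memory 1 cannot be $\epsilon$-approximated with fewer than $cI$ units, at any latency.*

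**Proof of (a).** We use standard digit extraction (see Bartlett, Maiorov & Meir 1998). The $e$ neurons

$$\beta_j=H\Big(r-\sum_{i<j}2^{-i}\beta_i-2^{-j}\Big),\qquad j=1,\dots,e,$$

compute the first $e$ binary digits of $r\in[0,1)$. Write $[r]_e=\sum_j2^{-j}\beta_j$. Then $0\le r-[r]_e\le2^{-e}$ on $[0,1]$, and $[r]_e=0$ for $r<0$. With two multipliers, the loop

$$r(t)=\mu(t)\,a(t)+(1-\mu(t))\,2^e\big(r(t-1)-[r(t-1)]_e\big) \tag{11}$$

loads a number whenever the binary schedule $\mu$ is 1, and emits its digits $e$ at a time.

Put $\ell=\lceil\log(8/\epsilon)\rceil$ and $e=\max\{1,\lceil\tau^{-1}\log K\rceil\}$. Choose $m$ with $\eta_m\le\epsilon/4$. Let $B$ be the least multiple of $\tau$ with $B\ge m+\tau$.

*Encoding.* At each time we form a symbol of $w_0=d\ell+e+1$ bits, consisting of:

- the first $\ell$ digits of each $u_i(t)$;
- the $e$ digits emitted by (11), loaded with $2^{-e\tau}z(t)$ at the multiples of $\tau$;
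- the flag $2\cdot\mathbf 1(t)-H(z(t)-z(t-1))-H(z(t-1)-z(t))$, which is 1 exactly when $z$ changes.

For $t<0$ all these bits vanish, as is correct for $u=0$ and $z=0$.

If $t'$ is a multiple of $\tau$, the selector digits at times $t',\dots,t'+\tau-1$ spell out $\sigma(t')$. For any $t$, the interval of constancy of $z$ that contains $t$ also contains such a $t'$ with $|t-t'|<\tau$. The flags identify one. Consequently, for $b\ge0$, the symbols in the window

$$(b-1)B\le t<(b+2)B \tag{12}$$

determine $\sigma(t)$ and all $[u_i(t)]_\ell$ for $bB-m<t<(b+1)B$, by a rule that does not depend on $b$.

*Table.* For $0\le j<B$, evaluate $F$ on the last $m$ quantized inputs and modes at time $bB+j$, with all older arguments set to zero. Apply $[\,\cdot\,]_\ell$ and call the result $y_j$. By (2),

$$|y_j-G(u,z)(bB+j)|\le2\cdot2^{-\ell}+\eta_m\le\epsilon/2. \tag{13}$$

Let $a(t)$ be the integer whose binary digits are the symbols at times $t-1,\dots,t-3B$. This is a filtered signal, and $0\le a(t)<2^{3Bw_0}$. The value $a((b+2)B)$ encodes the window (12), so it determines the number

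$$\sum_{j<B}2^{-\ell j}y_j+2^{-\ell B-1}\in[0,1). \tag{14}$$

Let $f$ be a polynomial of degree less than $2^{3Bw_0}$ that interpolates this finite table. By Lemma 2 with $w=3w_0$, it can be evaluated once every $B$ steps with $O(w_0)$ multipliers.

*Decoding.* Load each value (14) into a loop (11) that emits $\ell$ digits per step. Its outputs $[r]_\ell$ are $y_0,\dots,y_{B-1}$ in order. By (13), the network satisfies (3). It has $O(w_0)=O(I)$ units and latency $O(B2^{3Bw_0})$. □

**Proof of (b).** We use the following result of Ben-Or (1983, Theorem 2). A subset of $\mathbb R^\nu$ defined by any number of polynomial equations and $h$ strict or weak polynomial inequalities, all of degree at most $\delta$ with $\delta\ge2$, has at most $\delta(2\delta-1)^{\nu+h-1}$ connected components.

Put $q=\lfloor1/(5\epsilon)\rfloor$ and $\phi(x)=\min_i\operatorname{dist}(x_i,q^{-1}\mathbb Z)$. This function is 1-Lipschitz. It vanishes on the walls of the $q^d$ grid cells in $[0,1]^d$, and it is at least $5\epsilon/2$ at their centres. Let $G(u,z)(t)=\phi(u(t))$ if $\sigma(t)$ is even, and $0$ otherwise.

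Suppose that $k$ units $\epsilon$-approximate $G$ with latency $D$. Let $T$ be a multiple of $\tau$. Consider the inputs that vanish for $t\ge T$ and have $z$ constant on each interval $[b\tau,(b+1)\tau)$. They are described by $dT+T/\tau$ real numbers. Let $S$ be the set of these inputs for which $y(t+D)>\epsilon$ for all $0\le t<T$.

On $S$, every $u(t)$ with $t<T$ lies in an open cell and every mode is even. Conversely, $S$ contains every such input made of cell centres and even modes. Hence $S$ has at least $q^{dT}\lceil K/2\rceil^{T/\tau}$ components.

Let $g$ have $p$ pieces, each of degree at most $\delta$, where $\delta\geq2$. Introduce the $k(T+D)$ unit values as further variables, so that $\nu=dT+T/\tau+k(T+D)$. Fix the piece used by each neuron at each time, which can be done in at most $p^{k(T+D)}$ ways. For each choice, the network equations and the conditions defining $S$ consist of equations and at most $h=2\nu+T$ inequalities, all of degree at most $\delta$. The set $S$ is the union of the projections of the resulting sets.

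Since $\nu+h\le7dT+3k(T+D)$, we obtain

$$q^{dT}\lceil K/2\rceil^{T/\tau}\le p^{k(T+D)}(2\delta)^{7dT+3k(T+D)}.$$

Take logarithms, divide by $T$, and let $T\to\infty$. The latency drops out, leaving

$$d\big(\log q-1-7\log(2\delta)\big)+\frac{\log K}{\tau}\le k\big(\log p+3\log(2\delta)\big).$$

For $\epsilon\le\epsilon_0(g)$, the coefficient of $d$ is at least $\frac12\log(1/\epsilon)$. □

The memory length disappears from the count for a simple reason. Doubling $B$ doubles the number of bits in a table address, and hence the number of multiplications per lookup. It also doubles the number of outputs that each lookup returns. The theorem further shows that up to $\epsilon^{-d\tau}$ unrelated operators can share one network for a constant multiple of the worst-case cost of one operator.

### 2.4 Continuous Activation Functions

Back & Chen assume that $g$ is bounded and continuous. For continuous sigmoids we keep the bound of Theorem 1(a) outside a small set of sample values. For all inputs we obtain a bound that is polynomial in the memory length.

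**Theorem 2** *Let $g$ be continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $G\in\mathcal G(d,1)$ and $0<\epsilon\le1/2$, and choose $m$ with $\eta_m\le\epsilon/4$.*

*(a) For every $\kappa>0$ there are a set $A\subset[0,1]$ of measure at most $\kappa$ and a network with at most $Cd\log(1/\epsilon)$ units that satisfies (3) whenever all samples $u_i(t)$, $t\ge0$, avoid $A$.*

*(b) There is a network with at most $Cd^2m\,(m+\log(1/\epsilon))$ units that satisfies (3) for all inputs.*

*In both cases the latency is at most $\epsilon^{-Cdm}$. If $g$ has a nonzero second derivative at some point, as the logistic function does, all units can be taken to be neurons.*

**Proof.** Take the network of Theorem 1(a) with $B=m+1$ and without the selector bits. Its latency is $O(B2^{3Bd\ell})$, which is at most $\epsilon^{-Cdm}$. Replace $H(x)$ by $g(\lambda x)$.

Lemma 2 is exact for all real inputs, and the decoder is reloaded for every block. Hence the outputs for block $b$ are a finite composition of polynomials and neurons, applied to the at most $3Bd$ samples in the window (12). This composition is the same for all $b\ge1$.

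Suppose that those samples lie at distance at least $\alpha$ from $2^{-\ell}\mathbb Z$. In the threshold network, every neuron argument in the composition then has modulus at least $\min\{\alpha,2^{-\ell B-1}\}$. For the decoder this follows from the last term of (14). By induction along the composition, the new outputs converge to the old ones as $\lambda\to\infty$, uniformly on such windows. Taking $\alpha$ small and then $\lambda$ large proves (a), with error at most $7\epsilon/8$.

For (b) we use shifted grids (Kolmogorov 1957) and a median (Lu, Shen, Yang & Zhang 2021). Take $J=6Bd+1$ copies of the network. Copy $j$, for $0\le j<J$, quantizes $u_i(t)-j2^{-\ell}/J$ instead of $u_i(t)$. Its quantization error is at most $2\cdot2^{-\ell}$, so its threshold version has error at most $5\epsilon/8$.

Put $\alpha=2^{-\ell}/(3J)$. Each sample is within $\alpha$ of at most one of the $J$ shifted grids. For large $\lambda$, therefore, more than half of the copies have error at most $3\epsilon/4$ at each time, and so does their median.

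All outputs are bounded by $\sup|g|$. Their median is computed by a sorting network with at most $J^2$ comparators, using

$$\max(a,b)=b+(a-b)_+,\qquad\min(a,b)=a-(a-b)_+ .$$

Since $x\,g(\lambda x)\to x_+$ uniformly on bounded sets, two units per comparator give a total error of at most $7\epsilon/8$. The number of units is $O(Jd\ell+J^2)$, which proves (b).

It remains to remove the multipliers. Fix either network and keep the schedules exact. Add to each multiplier output outside (4), at each time, an arbitrary perturbation of modulus at most $\delta\le1$.

Inside a streamed Fourier transform, this adds a linear function of recent perturbations to the output and does not couple different input blocks. Every feedback path outside (4) passes through a factor $1-\mu$ in (10) or (11), which erases the old state at each reload. Thus every signal is given by one of finitely many continuous functions of the inputs and perturbations in a time window of bounded length. It follows that all signals obey a bound independent of $t$, $u$ and $\delta$. For small $\delta$, the output changes by at most $\epsilon/8$.

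If $g''(\theta)\ne0$, then uniformly on bounded sets

$$ab=\lim_{h\to0}\frac{g(\theta+h(a+b))+g(\theta-h(a+b))-g(\theta+h(a-b))-g(\theta-h(a-b))}{4h^2g''(\theta)} .$$

So four neurons can replace each multiplier. In (4), the step $\mathbf 1$ is a multiple of the output of a neuron with constant argument. The neuron

$$\tilde c(t)=g\big(\lambda'(\tilde c(t-P_0)+\mathbf 1(t)-\mathbf 1(t-1)-\tfrac12)\big)$$

stays arbitrarily close to $c$ for all time when $\lambda'$ is large, by induction on $t$.

Schedules enter these networks only as factors of multipliers, so their errors count as perturbations of those multipliers. For small $h$ and large $\lambda'$, induction over time and the order of the units shows that all signals stay within the bound above and all perturbations stay below $\delta$. □

For the saturating linear function, Theorems 1(b) and 2(b) give the exact order $\log(1/\epsilon)$ when $d$ and the memory $m$ are fixed.

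### 2.5 The Need for Latency and Feedback

The networks above have feedback and a long latency. Neither feature can be dropped.

**Theorem 3** *Let $g$ be piecewise polynomial or logistic, and let $0<\epsilon\le1/3$. Suppose that every $G\in\mathcal G(d,1)$ of memory $m$ is $\epsilon$-approximated by a network with at most $k$ units. There is $c>0$, depending only on $g$, such that:*

*(a) if all the latencies are at most $D$, then $(k+d)(m+D)\ge c\,(3\epsilon)^{-dm/8}$;*

*(b) if all the networks are feedforward, with arbitrary latencies, then $(k+d)\,m\ge c\,(3\epsilon)^{-dm/8}$.*

**Proof.** We follow the VC-dimension method of Yarotsky (2017). Consider a class of binary functions computed by a program with $W$ real parameters and at most $S$ arithmetic operations, exponentiations and comparisons. Its VC-dimension is $O(W^2S^2)$ (Anthony & Bartlett 1999, Theorem 8.14). In this proof, implied constants may depend on $g$.

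Set $z=0$ and $\Gamma=3\epsilon\mathbb Z\cap[0,1]$. Every function $\Gamma^{dm}\to\{0,3\epsilon\}$ is 1-Lipschitz in the maximum norm. It therefore extends to a 1-Lipschitz function $[0,1]^{dm}\to[0,1]$, which defines an operator of memory $m$. Comparing the outputs of the approximating networks with $3\epsilon/2$ thus shatters at least $(3\epsilon)^{-dm}$ input windows.

For (a), pad all latencies to $D$. Present a window at times $0,\dots,m-1$, followed by zeros, and read the output at time $T-1$, where $T=m+D$. Put $X=(k+d)T$. Each of the at most $2k+1$ filtered signals has at most $X+1$ relevant weights, and $k$ further parameters specify the types of the units. Hence $W,S=O(X^2)$, and so $(3\epsilon)^{-dm}=O(X^8)$.

For (b), pad each latency to a multiple of $m$ and repeat the window periodically. By induction on the units, every signal in a feedforward network is eventually $m$-periodic. In this regime, taps on the same connection whose delays agree modulo $m$ can be added together. The required output is then computed by a program of the same size as in (a), with $T=m$. □

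By part (a), if $\epsilon\le1/9$ and the number of units is polynomial in $dm\log(1/\epsilon)$, the latency must be $\epsilon^{-\Omega(dm)}$ as that quantity grows. The latency in Theorem 2 is therefore optimal up to the constant in the exponent. Part (b) applies to the sliding-window form of Back & Chen's network, and to time-delay networks of any depth.

### Example

Let $\varphi_0,\dots,\varphi_{K-1}:[0,1]^r\times[0,1]^d\to[0,1]^r$ be arbitrary maps satisfying

$$\|\varphi_i(x,u)-\varphi_i(x',u')\|_\infty\le\varrho\,\|x-x'\|_\infty+(1-\varrho)\,\|u-u'\|_\infty$$

for some $0<\varrho<1$. Consider the switched system

$$x(t)=\varphi_{\sigma(t)}\big(x(t-1),u(t)\big),\qquad G(u,z)(t)=x_1(t), \tag{15}$$

started at the fixed point of $\varphi_0(\cdot,0)$. Its state is carried over at each switch. Iterating the Lipschitz condition gives (2) with $\eta_m=\varrho^m$.

By Theorem 1, $O(d\log(1/\epsilon)+\tau^{-1}\log K)$ threshold neurons and multipliers follow (15) for all time, with a fixed latency. This count depends neither on the state dimension $r$ nor on how close $\varrho$ is to 1.

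Now let $K=1$, and let one coordinate of $u$ vary the system continuously. For fixed $d$ and $\varrho$ we may take $m=O(\log(1/\epsilon))$. Theorem 2(b) then gives uniform error $\epsilon$, again with latency, using $O(\log^2(1/\epsilon))$ logistic neurons and no multipliers.

## 3 Conclusions

When linear filters and latency are free, Lipschitz MNOs with fading memory need $\Theta(d\log(1/\epsilon)+\tau^{-1}\log K)$ threshold neurons and multipliers in the worst case, for small $\epsilon$. A feedforward network needs a number of units exponential in the memory length. The saving concerns nonlinear units only, since the construction uses very long filters and exact arithmetic.

Two questions remain open. We do not know whether the dependence on $m$ in Theorem 2(b) is necessary for continuous sigmoids. We also do not know whether the lower bound of Theorem 1(b) holds for the logistic function.
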